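\documentclass[onecolumn,12pt]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Tight Rate--Complexity Tradeoff for\\ Dynamic Programming Compressors\\ in the High Distortion Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
About $\frac d2\log_2\frac1{1-\delta}$ bits are necessary and sufficient to describe a unit vector in $\R^d$ with squared error $1-\delta$, but the random codebooks that attain this rate are searched exhaustively. We ask how many additional bits are needed if the nearest codeword has to be found by a dynamic program, that is, by a circuit of $m$ gates that takes maxima and positively weighted sums of affine functions. For $m$ at least a fixed power of $d$ and $\delta\le 1/\ln m$, we show that the answer is $\Theta(d\delta/\ln^2m)$, up to an additive $O(\log d)$. The lower bound assumes nothing about the codebook or the shape of the circuit, and a trellis scheme attains it. For $1/\ln m<\delta\le1/2$ we prove a lower bound of $\Omega(d/\ln^3m)-O(1)$ additional bits. The same bounds hold for the codebooks of unbiased compressors with second moment $\omega\in[4,d]$, with $\delta=1/\omega$. The lower bounds are unconditional within this model; they do not apply to all polynomial-time encoders.
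\end{abstract}

\section{Introduction}
\label{sec:intro}

Clients in a federated learning system compress a high dimensional vector in every round. The message should be short, and it should be cheap to compute. Zhu, Ghosh and Mazumdar \cite{zhu} studied these two demands for worst-case unit vectors when the permitted error is large. They showed that a random Gaussian codebook uses the optimal number of bits, up to a constant factor, at the price of an exhaustive search. They also gave fast sparse schemes that lose a logarithmic factor.

This leaves a basic question open. Is a loss in rate a defect of particular fast schemes, or is it the price of searching a codebook quickly? We answer the question for search by dynamic programming, which is the method behind scalar, sparse, product and trellis quantizers. We begin with the definitions.

\begin{definition}[Compressors]
\label{def:compressor}
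Let $\cQ$ be a possibly randomized map from the unit sphere of $\R^d$ to a finite codebook $\cC\subset\R^d$. It uses $b$ bits if $|\cC|\le2^b$. It is a (biased) \emph{$\delta$-compressor} if
\[
\E\|\cQ(x)-x\|^2\le1-\delta\quad\text{for all unit }x,
\]
and an \emph{unbiased $\omega$-compressor} if
\[
\E\,\cQ(x)=x,\qquad \E\|\cQ(x)-x\|^2\le\omega-1\quad\text{for all unit }x.
\]
\end{definition}

The codeword nearest to $x$ is the one that attains the \emph{score}
\[
f_\cC(x)=\max_{y\in\cC}\Big(\ip xy-\tfrac12\|y\|^2\Big).
\]

\begin{definition}[Dynamic program]
\label{def:dp}
A \emph{dynamic program} with $m$ gates is a sequence of functions $f_1,\dots,f_m:\R^d\to\R$. Each $f_v$ is an arbitrary affine function, or has one of the forms
\[
f_v=\max\{f_u,f_w\},\qquad f_v=\alpha f_u+\beta f_w\qquad(u,w<v,\ \ \alpha,\beta>0).
\]
Its output is $f_m$. A codebook $\cC$ is \emph{$m$-searchable} if $f_\cC$ is the output of a dynamic program with at most $m$ gates.
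\end{definition}

Outside of ties, the nearest codeword is recovered by tracing back the winners of the maxima. Some examples follow.
\begin{itemize}
\item Exhaustive search: every codebook is $2|\cC|$-searchable.
\item Sparse quantizers: the vectors supported on one block of a fixed partition of the coordinates, with $l$ levels per coordinate, form an $O(dl)$-searchable codebook. This is the type of codebook used by Max Block Norm Quantization \cite{zhu}. All $k$-sparse vectors with $l$ levels form an $O(dkl)$-searchable codebook.
\item Trellis codes: with $S$ states and bounded degree, the Viterbi algorithm uses $O(dS)$ gates.
\item Combinations: rotating or rescaling a codebook costs nothing, because $f_{sU\cC}(x)=s^2f_\cC(U^{\top}x/s)$ for $s>0$ and orthogonal $U$. A union or a Cartesian product of two codebooks costs one gate in addition to their two programs.
\end{itemize}

\textbf{The benchmark:} Put
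\[
R(\delta)=\frac d2\log_2\frac1{1-\delta}.
\]
For $\delta\le1/2$ and unrestricted search, the optimal $\delta$-compressor uses $R(\delta)+O(\log d)$ bits, by the classical estimates for sphere coverings \cite{rogers,bw}. We call $b-R(\delta)$ the \emph{redundancy}. Throughout, $c$ and $C$ are positive absolute constants whose values may change from line to line.

\subsection{Our contributions}
\label{sec:contri}

Our main result is the following. Let $d\ge8$, $m\ge d^C$ and $\delta\le1/\ln m$. Then the least number of bits of a $\delta$-compressor with an $m$-searchable codebook is
\begin{equation}
\label{eq:main}
R(\delta)+\Theta\Big(\frac{d\delta}{\ln^2m}\Big)+O(\log d).
\end{equation}

\paragraph{A lower bound for every codebook} In Section~\ref{sec:lower} we show that for $\delta\le1/2$ the redundancy is at least $c\,d\min\{\delta,1/\ln m\}/\ln^2m-3$. We do not assume that the codebook is random or linear, or that the subproblems of the program involve different coordinates. The bound comes from a theorem about the Gaussian source, which also allows shared randomness, entropy coding, an arbitrary decoder and several adaptive stages.

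\paragraph{A matching trellis scheme} In Section~\ref{sec:trellis} we show that for $\delta\le1/2$ and $m\ge d^C$ there is a deterministic $\delta$-compressor with an $m$-searchable codebook and redundancy $O(d\delta/\ln^2m+\log d)$. The codebook is obtained by the probabilistic method.

\paragraph{Unbiased compressors} In Section~\ref{sec:unbiased} we transfer both bounds to the codebooks of unbiased $\omega$-compressors with $4\le\omega\le d$.

Table~\ref{tab:summary} collects the bounds.

\begin{table}[t]
\centering
\caption{Redundancy with an $m$-searchable codebook, for $m\ge d^C$. In the unbiased case it is measured from $R(1/\omega)$. Lower bounds are up to an additive $O(1)$, and upper bounds up to an additive $O(\log d)$.}
\label{tab:summary}
\begin{tabular}{cccc}
\hline
Compressor & Range & Lower bound & Trellis scheme\\
\hline
Biased & $\delta\le1/\ln m$ & $\Omega(d\delta/\ln^2m)$ & $O(d\delta/\ln^2m)$\\
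Biased & $1/\ln m<\delta\le1/2$ & $\Omega(d/\ln^3m)$ & $O(d\delta/\ln^2m)$\\
Unbiased & $\ln m\le\omega\le d$ & $\Omega(d/(\omega\ln^2m))$ & $O(d/(\omega\ln^2m))$\\
\hline
\end{tabular}
\end{table}

\section{Related Work}
\label{sec:related}

\subsection{Gradient Compression}
The tradeoff between bits and error for the operators of Definition~\ref{def:compressor} is studied in \cite{safaryan,albasyoni,vqsgd,zhu}. The lower bounds there are information-theoretic and do not depend on the cost of encoding. We take from \cite{vqsgd} the rule that obtains an unbiased compressor from a convex combination of codewords.

\subsection{Trellis Quantization}
Viterbi and Omura \cite{vo} proved that trellis codes approach the rate--distortion function. Trellis coded quantization \cite{tcq} made them practical, and they are now used for neural network weights \cite{qtip}. Lower bounds on trellis complexity are known in terms of minimum distance and coding gain \cite{lv,tb}. Those results concern packing properties and a single type of dynamic program.

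A correction of order $1/\ln^2m$ is familiar from branching random walks in which only $m$ particles are kept. It was predicted by Brunet and Derrida \cite{bd} and proved by B\'erard and Gou\'er\'e \cite{bg}. Our upper bound combines the mechanism behind it, a random walk confined to a strip, with Viterbi's count of detours \cite{viterbi}. The main contribution of this paper is the converse: in the range of \eqref{eq:main}, no dynamic program improves on this order.

\subsection{Lower Bounds for Dynamic Programs}
Circuits of maxima and sums are the standard model of pure dynamic programming \cite{js,jukna}. In the form of Definition~\ref{def:dp} they correspond to building polytopes from points by convex hulls and Minkowski sums \cite{hy}, and they include input-convex ReLU networks \cite{hl}. The lower bounds in these works rest on the combinatorial structure of the problem being solved. Ours uses only the rate and the distortion of the resulting quantizer, and we know of no earlier bound of this kind for general circuits. The proof repeatedly reveals the component of a Gaussian vector along a centroid. A similar device appears in the analysis of communication protocols by Girish, Sinha, Tal and Wu \cite{gstw}.

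\section{Biased $\delta$-Compressors}

\subsection{Lower Bound}
\label{sec:lower}

Every gate of a dynamic program is convex and piecewise affine. The \emph{cells} of such a function are the interiors of the maximal full-dimensional regions on which it is affine. The cells of $f_\cC$ are the Voronoi cells of $\cC$.

We prove the lower bound for a class of encoders that is wider than nearest neighbor search. A \emph{DP encoder} runs a dynamic program on $x$ and records the cell of the output function that contains $x$. It may then choose another dynamic program, as an arbitrary function of the cells recorded so far, and repeat. Its message is the list of recorded cells. It has at most $m$ gates if the programs used in any single run have at most $m$ gates in total. The use of several stages covers tree-structured and greedy residual quantizers.

\begin{theorem}
\label{thm:gauss}
Let $m\ge3$, $0<\delta<1$ and $X\sim\mathcal N(0,I_d)$. Let shared randomness $W$, independent of $X$, select a DP encoder with at most $m$ gates, and let $V$ be its message. If some function $\hat X$ of $(V,W)$ satisfies $\E\|X-\hat X\|^2\le(1-\delta)d$, then, in bits,
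\[
H(V\mid W)\ \ge\ R(\delta)+c\,\frac{d\,\min\{\delta,1/\ln m\}}{\ln^2m}-2 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Its idea is as follows. If the redundancy is small, then $X$ given the message is close in relative entropy to an isotropic Gaussian. On the other hand, a dynamic program lets us reveal the message in portions of about $D$ nats. Each portion is the convex cell of one gate, and naming that gate costs only $\ln m$ nats. Convexity implies that no portion reduces the error by much more than its information content allows. Since the total is nearly optimal, most portions are within $O(\ln m)$ nats of this limit. Each such portion confines a new linear functional of $X$ to a set of length $O(\ln m/\sqrt D)$. When $D$ is a large multiple of $\ln^2m$, this is unlikely under a Gaussian, so it costs a constant amount of relative entropy.

\begin{theorem}
\label{thm:lower}
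Let $d\ge2$, $m\ge3$ and $0<\delta\le1/2$. A $\delta$-compressor with an $m$-searchable codebook uses
\[
b\ \ge\ R(\delta)+c\,\frac{d\,\min\{\delta,1/\ln m\}}{\ln^2m}-3
\]
bits. This remains true if the codebook is chosen by shared randomness among $m$-searchable codebooks of size at most $2^b$.
\end{theorem}

\begin{proof}
Let $X\sim\mathcal N(0,I_d)$, $U=X/\|X\|$ and $\rho=\E\|X\|$. Since $\operatorname{Var}\|X\|\le1$, we have $\rho^2\ge d-1$. Let $\hat X$ be the point of $\rho\,\cC$ nearest to $X$. Then
\[
\|X\|^2-\|X-\hat X\|^2\ \ge\ 2\rho\|X\|\ip U{\cQ(U)}-\rho^2\|\cQ(U)\|^2 .
\]
As $\|X\|$ is independent of $U$, the right side has expectation $\rho^2(1-\E\|\cQ(U)-U\|^2)\ge(d-1)\delta$. The Voronoi cell of $\rho\,\cC$ containing $X$ is the message of a DP encoder with at most $m$ gates, and its entropy is at most $b$. Apply Theorem~\ref{thm:gauss} with $\delta'=(1-1/d)\delta$, noting that $\delta'\ge\delta/2$ and $R(\delta')\ge R(\delta)-1$.
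\end{proof}

\begin{remark}
For $\delta\le1/2$, a redundancy of at most $\Delta\ge0$ bits forces
\[
\ln m\ \ge\ c\,\min\Big\{\Big(\frac{d\delta}{\Delta+3}\Big)^{1/2},\Big(\frac d{\Delta+3}\Big)^{1/3}\Big\}.
\]
So the search problem is hard for dynamic programs on every nearly optimal codebook, however it is designed.
\end{remark}

\begin{remark}
Theorem~\ref{thm:gauss} also sharpens the union bound for Gaussian maxima. Suppose that a dynamic program with $m\ge3$ gates computes $\max_{y\in\cC}\ip xy$ for a set $\cC$ of unit vectors, and let $w=\E\max_{y\in\cC}\ip Xy$. Take $\hat X$ to be $w$ times the maximizer, and add unused coordinates until $w^2/d\le1/\ln m$. The theorem gives $(1+c/\ln^2m)\,w^2\le2\ln|\cC|+3$.
\end{remark}

\subsection{Rotated Trellis Scheme}
\label{sec:trellis}

We now describe a codebook that meets the lower bound. Let $\ell$ be a small multiple of $\ln m$, and split the coordinates into blocks of length at most about $\ell^3/\delta$. On each block we take a trellis code with $e^{O(\ell)}$ states and Gaussian labels, whose rate equals the rate--distortion function. We show that such a code covers an $e^{-O(\ell)}$ fraction of the sphere. Hence $e^{O(\ell)}$ rotated copies cover the whole sphere, at a cost of $O(\ell)$ bits per block. A quantized gain accounts for the norm of the block. Algorithm~\ref{alg:trellis} is the nearest neighbor search in this codebook.

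\begin{algorithm}[tb]
\caption{Rotated Trellis Scheme}
\label{alg:trellis}
\textbf{Input}: Unit vector $x$; for each block a trellis code $\cC_0$ and rotations $U_1,\dots,U_J$; a finite set of gains
\begin{algorithmic}[1]
\STATE Split $x$ into blocks
\STATE For each block $z$, rotation $U_i$ and gain $s$, find the point of $sU_i\cC_0$ nearest to $z$ by the Viterbi algorithm
\STATE In each block keep the best rotation, gain and path
\end{algorithmic}
\textbf{Output}: The chosen rotations, gains and paths
\end{algorithm}

\begin{theorem}
\label{thm:upper}
Let $d\ge8$, $0<\delta\le1/2$ and $m\ge d^C$. There is an $m$-searchable codebook $\cC$ such that every unit vector is within squared distance $1-\delta$ of $\cC$, and
\[
\log_2|\cC|\ \le\ R(\delta)+C\,\frac{d\delta}{\ln^2m}+C\ln d .
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Theorems~\ref{thm:lower} and~\ref{thm:upper} together give \eqref{eq:main}.

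\begin{remark}
Let $d\to\infty$ with $\delta=\delta(d)\le1/2$. The two theorems show that a dynamic program of polynomial size can come within $O(\log d)$ bits of the unrestricted optimum if and only if $d\delta=O(\log^3d)$.
\end{remark}

\section{Unbiased $\omega$-Compressors}
\label{sec:unbiased}

In this section the complexity restriction is again on the search of the codebook. The rule that draws a random codeword is unrestricted.

\subsection{Lower Bound}

\begin{theorem}
Let $d\ge2$, $m\ge3$ and $\omega\ge2$. An unbiased $\omega$-compressor with an $m$-searchable codebook uses
\[
b\ \ge\ R(1/\omega)+c\,\frac{d\,\min\{1/\omega,1/\ln m\}}{\ln^2m}-3
\]
bits.
\end{theorem}

\begin{proof}
We have $\E\|\cQ(x)\|^2\le\omega$, so $\E\|\cQ(x)/\omega-x\|^2\le1-1/\omega$. The codebook $\cC/\omega$ is $m$-searchable, and Theorem~\ref{thm:lower} applies.
\end{proof}

\subsection{Unbiased Rotated Trellis Scheme}

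\begin{theorem}
Let $d\ge8$, $4\le\omega\le d$ and $m\ge d^C$. There is an unbiased $\omega$-compressor with a fixed $m$-searchable codebook that uses at most
\[
R(1/\omega)+C\,\frac d{\omega\ln^2m}+C\ln d
\]
bits.
\end{theorem}

\begin{proof}
Put $\delta=(1+1/d)^2/\omega\le1/2$, so that $R(\delta)=R(1/\omega)+O(1)$. Let $\cC$ be given by Theorem~\ref{thm:upper} with $\lfloor\sqrt m\rfloor$ gates. Let $\cC'$ be the union of the sets $s_i\cC$, where $s_i=(1+1/d)^i/(2\sqrt\delta)$ and $0\le i\le d^2$. This codebook is $m$-searchable and has the stated size.

For a unit vector $u$, take $y\in\cC$ with $\|u-y\|^2\le1-\delta$. Then $\delta/2\le\|y\|\le2$ and
\[
\ip uy\ge(\delta+\|y\|^2)/2\ge\sqrt\delta\,\|y\|.
\]
Some $i$ satisfies $\delta^{-1/2}\le s_i\|y\|\le\sqrt\omega$, and then $\ip u{s_iy}\ge1$. Hence the codewords of $\cC'$ of norm at most $\sqrt\omega$ contain the unit ball in their convex hull. As in \cite{vqsgd}, write $x$ as a convex combination of these codewords and sample one according to the coefficients. The result has mean $x$ and second moment at most $\omega$.
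\end{proof}

\section{Conclusion}

For $m\ge d^C$ and $\delta\le1/\ln m$, searching the codebook with a dynamic program of size $m$ costs a fraction $\Theta(1/\ln^2m)$ of the rate, up to $O(\log d)$ bits, and trellis codes attain this order. For constant $\delta$ our two bounds differ by a factor $\ln m$, and we have not determined the leading constant in any regime. The lower bound does not cover encoders outside the model, such as successive cancellation for polar codes \cite{ku}. We also do not know whether it extends to nearest neighbor search by general linear programs.

\appendices

\section{Proof of Theorem \ref{thm:gauss}}
\label{app:lower}

In this appendix entropies are in nats. We write $\bar R(\delta)=R(\delta)\ln2$ and $L=\ln m$, and $\gamma$ is the standard Gaussian measure. The encoder is fixed until the last subsection.

\subsection{The cells of a DP encoder}

The following lemma is all that we use about the encoder. Cells that belong to different families are treated as different objects, even if they are equal as sets.

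\begin{lemma}
\label{lem:cells}
A DP encoder with at most $m$ gates has finite families of cells $\cP_1,\dots,\cP_m$ with these properties.
\begin{enumerate}
\item Each $\cP_v$ consists of disjoint nonempty open convex sets that cover $\R^d$ up to a null set.
\item Each cell $A\ne\R^d$ of $\cP_v$ has an ordered pair of \emph{parents}. These are cells of families with smaller indices, and they contain $A$. Different cells of $\cP_v$ have different pairs.
\item Outside a null set, the message and the cell of $\cP_m$ containing the input determine each other.
\end{enumerate}
\end{lemma}

\begin{proof}
First suppose that there is one stage, and let $\cP_v$ be the cells of $f_v$. If a convex function $f$ equals an affine function $a$ on an open set, then $f\ge a$ everywhere. So $\{f=a\}=\{f\le a\}$ is convex, which gives the first property. A cell is determined by its affine function.

Let $f_v=a$ on the cell $A$. If $f_v=\alpha f_u+\beta f_w$, then the convex functions $f_u$ and $f_w$ are both affine on $A$. So $A$ lies in a cell of $f_u$ and in a cell of $f_w$. These two cells determine $a$, and we take them as the parents.

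If $f_v=\max\{f_u,f_w\}$, then one of the two, say $f_u$, equals $a$ at some point of $A$. The convex function $f_u-a$ is nonpositive on the open convex set $A$ and vanishes at one of its points, so it vanishes on $A$. Thus $A$ lies in a cell $A'$ of $f_u$ with the same affine function, and we take the pair $(A',A')$.

With several stages, number the gates consecutively along each run. The \emph{history} at time $v$ is the intersection of the cells recorded before gate $v$. The possible histories at time $v$ are disjoint, open and convex. Let $\cP_v$ consist of the nonempty intersections of each such history with the cells of its $v$-th gate, and intersect the parents above with the same history. If that gate is affine, or the run has already ended, the cell is the history itself. In that case, unless it is $\R^d$, both parents are the same set viewed as a cell of the last gate of the preceding stage. In all cases the parents lie inside the history, so different histories give different pairs. This convention also pads runs that have fewer than $m$ gates.
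\end{proof}

From now on $V$ denotes the cell of $\cP_m$ containing $X$, and
\[
H=\E\ln\frac1{\gamma(V)},\qquad \mu_V=\E[X\mid V],\qquad M=\E\|\mu_V\|^2 .
\]

\subsection{Gaussians restricted to convex sets}

We use the Pr\'ekopa--Leindler inequality \cite{prekopa}: if nonnegative integrable functions satisfy $h_0(\frac{y+y'}2)^2\ge h_1(y)h_2(y')$ for all $y,y'$, then $(\int h_0)^2\ge\int h_1\int h_2$. We also use its consequence that marginals of log-concave functions are log-concave.

\begin{lemma}
\label{lem:convex}
Let $Y$ have density proportional to $e^{-\|y\|^2/2}$ on a nonempty, relatively open convex subset $K$ of an affine subspace.
\begin{enumerate}
\item[(a)] For all $u$ we have $\E e^{\ip u{Y-\E Y}}\le e^{\|u\|^2/2}$. Hence $\Pr(\ip u{Y-\E Y}^2>2z)\le2e^{-z}$ for $\|u\|\le1$ and $z\ge0$.
\item[(b)] Let $e$ be a unit vector parallel to the subspace and let $T=\ip Ye$. Let $g(T)$ be the projection of $\E[Y\mid T]-\E Y$ onto $e^\perp$. Then $\Pr(\|g(T)\|^2>z)\le4\exp(-z/8)$.
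\end{enumerate}
\end{lemma}

\begin{proof}
We may identify the affine subspace with a Euclidean space. The function $u\mapsto e^{-\|u\|^2/2}\,\E e^{\ip uY}$ is proportional to $\int_Ke^{-\|y-u\|^2/2}dy$, so it is log-concave. Its logarithm lies below its tangent at $0$, which is $\ip u{\E Y}$. This proves (a).

For (b), write the density as $p(t,y)$ with $y\perp e$, and let $f$ be the density of $T$. Fix $t,t'$ at which $f$ is positive and put $\bar t=(t+t')/2$. By convexity of $K$, for every $\theta\perp e$,
\[
p\Big(\bar t,\frac{y+y'}2\Big)^2\ \ge\ p(t,y)\,p(t',y')\,e^{\|y-y'\|^2/4}\ \ge\ p(t,y)\,p(t',y')\,e^{\ip\theta{y-y'}-\|\theta\|^2}.
\]
The Pr\'ekopa--Leindler and Jensen inequalities give
\[
f(\bar t)^2\ \ge\ f(t)f(t')\,e^{\ip\theta{g(t)-g(t')}-\|\theta\|^2}.
\]
Take $\theta=(g(t)-g(t'))/2$ and put $\psi=\ln(\sup f/f)$. Then
\[
\|g(t)-g(t')\|^2\le4\psi(t)+4\psi(t').
\]
Integrating $f(\bar t)\ge\sqrt{f(t)f(t')}$ over $t$ and taking the supremum over $t'$ gives $\E e^{\psi(T)/2}\le2$. In particular $\E\psi(T)\le2\ln2$. Since $\E g(T)=0$, averaging over $t'$ yields $\|g(t)\|^2\le4\psi(t)+8\ln2$. Markov's inequality for $e^{\psi(T)/2}$ finishes the proof.
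\end{proof}

\subsection{Exploring the input}

Fix a sequence of indices $v_1,v_2,\dots,v_k\in\{1,\dots,m\}$. The \emph{fixed exploration} with these indices starts from $\nu_0=\gamma$ and $g_0=0$. Let $\Pi_j$ be the projection onto the orthogonal complement of the vectors $e_1,\dots,e_j$ defined below, with $\Pi_0=I_d$. Step $j$ is as follows.
\begin{enumerate}
\item Reveal the cell $A_j\in\cP_{v_j}$ containing $X$, and put $I_j=-\ln\nu_{j-1}(A_j)$.
\item Let $w_j$ be $\Pi_{j-1}$ applied to the mean of $\nu_{j-1}(\cdot\mid A_j)$. Put $e_j=w_j/\|w_j\|$, or $e_j=0$ if $w_j=0$. Reveal $t_j=\ip X{e_j}$.
\item Let $\nu_j$ be the probability measure with density proportional to $e^{-\|x\|^2/2}$ on the slice
\[
\{x\in A_1\cap\dots\cap A_j:\ \ip x{e_i}=t_i\text{ for all }i\le j\},
\]
and let $g_j$ be $\Pi_j$ applied to its mean.
\end{enumerate}
The slice is convex and relatively open, and it contains $X$, so $\nu_j$ is well defined. The nonzero $e_j$ are orthonormal. Let $\cF_j$ be generated by $A_1,t_1,\dots,A_j,t_j$. By induction, $\nu_j$ is the law of $X$ given $\cF_j$. Define
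\[
s_j=t_j-\ip{g_{j-1}}{e_j},\qquad Z_j=\tfrac12s_j^2-I_j .
\]
Thus $s_j$ is the component along $e_j$ of $X$ minus the mean of $\nu_{j-1}$.

The \emph{guided exploration} uses the same formulas, but chooses its indices with knowledge of $V$. Let $D\ge1$ be a parameter. Call a cell $A$ \emph{rare} at step $j$ if $\nu_{j-1}(A)\le e^{-D}$. If some rare cell contains $V$, let $v_j$ be the least index of a family having such a cell. Otherwise let $v_j=m$. Stop after the first step $n$ with $v_n=m$, and put $N=\E n$.

The following properties are immediate from this rule.
\begin{itemize}
\item Every $A_j$ contains $V$, and $A_n=V$.
\item $I_j\ge D$ for $j<n$.
\item No parent of $A_j$ is rare at step $j$.
\item A revealed cell has measure one afterwards. So no index is repeated, and $n\le m$.
\item Everything up to the revelation of $t_j$ is a function of $V,t_1,\dots,t_{j-1}$.
\end{itemize}

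The next lemma bounds what the guidance can gain.

\begin{lemma}
\label{lem:advice}
Suppose that every fixed exploration carries positive $\cF_j$-measurable variables $\xi_j$ with $\E[\xi_j\mid\cF_{j-1}]\le a$. Then the guided exploration satisfies
\[
\E\sum_{j\le n}\ln\xi_j\le N\ln(2ma).
\]
\end{lemma}

\begin{proof}
The product $\prod_{j\le n}\frac{\xi_j}{2ma}$ is one term in the sum of $\prod_{j\le k}\frac{\xi_j}{2ma}$ over all $k\ge1$ and all fixed explorations of length $k$. This sum has expectation at most $\sum_{k\ge1}m^k(2m)^{-k}=1$. Apply Jensen's inequality.
\end{proof}

\subsection{Most steps are balanced}

\begin{lemma}
\label{lem:balance}
There is an absolute constant $C_1\ge1$ such that, for every $D\ge1$, the guided exploration satisfies
\begin{align}
\E\sum_{j\le n}|Z_j|&\le H-\tfrac12M+C_1LN,\label{eq:balance}\\
M&\le(4D+C_1L)N.\label{eq:steps}
\end{align}
\end{lemma}

\begin{proof}
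Call nonnegative $\cF_j$-measurable variables $U_j$ \emph{light} if, in every fixed exploration,
\[
\Pr(U_j>z\mid\cF_{j-1})\le8e^{-z/8}\qquad(z\ge0).
\]
Then $\E[e^{U_j/16}\mid\cF_{j-1}]\le9$. By Lemma~\ref{lem:advice}, $\E\sum_{j\le n}U_j\le CLN$ in the guided exploration. The following five variables are light.

\emph{(i) The positive part $Z_j^+$.} Condition on $\cF_{j-1}$. Each cell $A\in\cP_{v_j}$ of measure $q_A=\nu_{j-1}(A)>0$ determines a direction $e_A$. If $Z_j>z$, then for some $A$ the square of the centered component of $X$ along $e_A$ exceeds $2(z-\ln q_A)$. By Lemma~\ref{lem:convex}(a) for $\nu_{j-1}$, this has probability at most $\sum_A2q_Ae^{-z}=2e^{-z}$.

\emph{(ii) $(t_j-\|w_j\|)^2$.} This is Lemma~\ref{lem:convex}(a) for $\nu_{j-1}(\cdot\mid A_j)$.

\emph{(iii) $\|g_j\|^2$.} If $w_j=0$, then $g_j=0$. Otherwise use Lemma~\ref{lem:convex}(b) for $\nu_{j-1}(\cdot\mid A_j)$, whose mean is annihilated by $\Pi_j$.

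\emph{(iv) $\ip{\hat g_{j-1}}{w_j-g_{j-1}}^2$,} where $\hat g_{j-1}$ is the unit vector along $g_{j-1}$, or $0$ if $g_{j-1}=0$. The inner product is the conditional expectation, given $A_j$, of a centered linear functional under $\nu_{j-1}$. By Jensen's inequality it inherits the bound of Lemma~\ref{lem:convex}(a).

\emph{(v) $(I_j-2D-2L)^+$ times the indicator that no parent of $A_j$ is rare.} All the families together have at most $me^D$ cells that are not rare. By Lemma~\ref{lem:cells}, at most $m^2e^{2D}$ cells of $\cP_{v_j}$ have no rare parent. Those among them of measure below $e^{-2D-2L-z}$ have total measure at most $e^{-z}$.

Next we bound the total information. Put $p_j=\gamma(A_j\mid A_1\cap\dots\cap A_{j-1})$. In a fixed exploration, $\xi_j=p_j/\nu_{j-1}(A_j)$ has conditional expectation at most $1$. In the guided exploration, $\prod_{j\le n}p_j=\gamma(V)$. So Lemma~\ref{lem:advice} gives
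\begin{equation}
\label{eq:info}
\E\sum_{j\le n}I_j\le H+N\ln(2m).
\end{equation}

Now we bound the total energy. Given $V$, the vector $X$ has law $\gamma(\cdot\mid V)$, and each $e_j$ is determined by the earlier $t_i$. Since $A_1\cap\dots\cap A_n=V$, the law of $X$ given $V,t_1,\dots,t_n$ is $\nu_n$. Its mean is $\sum_jt_je_j+g_n$. By Jensen's inequality,
\[
M\le\E\sum_{j\le n}t_j^2+\E\|g_n\|^2 .
\]
Moreover,
\begin{align*}
t_j^2-s_j^2&\le2t_j\ip{g_{j-1}}{e_j}=2\ip{g_{j-1}}{w_j}+2(t_j-\|w_j\|)\ip{g_{j-1}}{e_j}\\
&\le4\|g_{j-1}\|^2+\ip{\hat g_{j-1}}{w_j-g_{j-1}}^2+(t_j-\|w_j\|)^2 .
\end{align*}
By (ii), (iii) and (iv),
\begin{equation}
\label{eq:energy}
M\le\E\sum_{j\le n}s_j^2+CLN.
\end{equation}

From \eqref{eq:info} and \eqref{eq:energy} we get $-\E\sum_jZ_j\le H-M/2+CLN$. Together with (i) and $|Z_j|=2Z_j^+-Z_j$, this proves \eqref{eq:balance}. Finally, $s_j^2\le2I_j+2Z_j^+$, and the indicator in (v) always equals $1$ in the guided exploration. So \eqref{eq:energy}, (i) and (v) prove \eqref{eq:steps}.
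\end{proof}

\subsection{Balanced steps cost relative entropy}

Fix
\[
\Lambda=4C_1L,\qquad D=(32\Lambda)^2 .
\]

\begin{lemma}
\label{lem:thin}
Let $\sigma^2\ge1/2$, and put $K=\E\,\mathrm{KL}\big(\gamma(\cdot\mid V)\,\|\,\mathcal N(\mu_V,\sigma^2I_d)\big)$. Then
\begin{equation}
\label{eq:key}
K+\frac{H-M/2}\Lambda\ \ge\ \frac M{10D}-1 .
\end{equation}
\end{lemma}

\begin{proof}
Let $B_j$ be the indicator of the event $\{I_j\ge D,\ |Z_j|\le\Lambda\}$. Fix a cell $V$. With $V$ fixed, the guided exploration depends on the input only through the numbers $t_j$. We can therefore run it on $X'\sim\mathcal N(\mu_V,\sigma^2I_d)$, taking $t_j=\ip{X'}{e_j}$ and stopping early if the slice no longer meets $V$. Whether step $j$ takes place is determined by the earlier steps.

Condition on the steps before $j$, which determine $I_j$, $e_j$ and $g_{j-1}$. If $I_j<D$ or $e_j=0$, then $B_j=0$. Otherwise $s_j$ is Gaussian with variance $\sigma^2$, because $e_j$ is orthogonal to the earlier directions. Its density is less than $1$. The event $B_j=1$ places $|s_j|$ between $\sqrt{2(I_j-\Lambda)}$ and $\sqrt{2(I_j+\Lambda)}$. Both numbers are at least $\sqrt D$, so they differ by at most $2\Lambda/\sqrt D$. Hence $B_j=1$ has conditional probability at most $4\Lambda/\sqrt D=1/8$.

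It follows that $e^{B_j-1/4}$ has conditional expectation at most $1$. As $n\le m$, the variable $\exp\sum_{j\le n}(B_j-\frac14)$ has expectation at most $1$ under $\mathcal N(\mu_V,\sigma^2I_d)$. Apply the inequality $\mathrm{KL}(P\|P')\ge\E_PF-\ln\E_{P'}e^F$ and average over $V$. For the true input $X$ this gives
\[
K\ \ge\ \E\sum_{j\le n}B_j-\frac N4 .
\]
For the true input $I_j\ge D$ whenever $j<n$, so $\sum_{j\le n}B_j\ge n-1-\sum_{j\le n}|Z_j|/\Lambda$. By \eqref{eq:balance},
\[
K\ \ge\ \frac N2-1-\frac{H-M/2}\Lambda .
\]
By \eqref{eq:steps}, $N\ge M/(5D)$.
\end{proof}

\subsection{Completing the proof}

Inequality \eqref{eq:key} is linear in $K$, $H$ and $M$. It therefore holds for their averages over $W$, which we now denote by the same letters. The hypothesis of the theorem gives $d-M=\E\|X-\mu_V\|^2\le(1-\delta)d$, that is, $M\ge d\delta$. Put
\[
r=H-\bar R(\delta),\qquad \sigma^2=1-\delta,\qquad \delta_0=\frac\Lambda{10D}.
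\]

\emph{Case 1: $\delta\le\delta_0$.} A direct computation gives
\[
0\le K=H-\frac d2+\frac d2\ln\sigma^2+\frac{d-M}{2\sigma^2}=r-\frac{M-d\delta}{2\sigma^2}\le r .
\]
Since $\delta\le1/2$, we have $\bar R(\delta)\le d(\delta+\delta^2)/2$, and so $H-M/2\le r+d\delta^2/2$. Now \eqref{eq:key} yields
\[
2r\ \ge\ \frac{d\delta}{10D}-\frac{d\delta^2}{2\Lambda}-1\ \ge\ \frac{d\delta}{20D}-1 .
\]

\emph{Case 2: $\delta>\delta_0$.} Choose $s>0$ with $s\delta/(s+\sigma^2)=\delta_0$. Let $Y=X+\sqrt s\,G$, where $G$ is an independent standard Gaussian vector. Then
\[
X=\frac Y{1+s}+\sqrt{\frac s{1+s}}\,X',
\]
where $X'$ is standard Gaussian and independent of $(W,Y)$. As a function of $X'$, the encoder is a DP encoder with at most $m$ gates, selected by $(W,Y)$.

The estimate $(s\hat X+\sigma^2Y)/(s+\sigma^2)$ of $X$ has mean squared error at most $ds\sigma^2/(s+\sigma^2)$. It gives an estimate of $X'$ with mean squared error at most
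\[
d\,\frac{\sigma^2(1+s)}{s+\sigma^2}=d(1-\delta_0).
\]
By Case 1, $H(V\mid W,Y)\ge\bar R(\delta_0)+d\delta_0/(40D)-1/2$. Also $\E\|Y-\hat X\|^2\le d(\sigma^2+s)$. Since Gaussians maximize differential entropy for a given second moment,
\[
I(V;Y\mid W)\ \ge\ \frac d2\ln\frac{1+s}{\sigma^2+s}=\bar R(\delta)-\bar R(\delta_0).
\]
Add the two bounds.

In both cases $r\ge d\min\{\delta,\delta_0\}/(40D)-1/2$. Since $D$ is a constant multiple of $L^2$ and $\delta_0$ is a constant multiple of $1/L$, the theorem follows.\hfill$\square$\section{Proof of Theorem \ref{thm:upper}}
\label{app:upper}

We first need an estimate for a random walk in a strip.

\begin{lemma}
\label{lem:walk}
Let $S_0=0,S_1,\dots,S_k$ have independent, identically distributed, symmetric increments of variance $\delta\in(0,3/4]$. For $\ell\ge2$, the event
\[
\cG=\{-8\ell\le S_i\le S_k\le2\ \text{ for all }0\le i\le k\}
\]
has probability at least $16^{-1-2k\delta/\ell^2}/(40\ell k)$.
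\end{lemma}

\begin{proof}
Split the first $\lfloor k/2\rfloor$ steps into groups of $\lfloor\ell^2/(2\delta)\rfloor\ge\ell^2/(4\delta)$ steps, the last group possibly shorter. By Kolmogorov's inequality, the partial sums within a group stay in $[-\ell,\ell]$ with probability at least $1/2$. By symmetry we may also require, at the cost of a factor $1/2$, that the group's sum points towards the origin. So this half of the walk stays in $[-2\ell,2\ell]$ with probability $p\ge4^{-1-2k\delta/\ell^2}$.

The negative of the next $\lfloor k/2\rfloor$ steps is an independent copy of the first half. Partition $[-2\ell,2\ell]$ into at most $5\ell$ intervals of length at most $1$. By Cauchy--Schwarz, both copies stay in $[-2\ell,2\ell]$ and end in the same interval with probability at least $p^2/(5\ell)$. If $k$ is odd, the last step has absolute value at most $1$ with probability at least $1/4$. Using symmetry once more,
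\[
\Pr\Big(\max_i|S_i|\le4\ell,\ 0\le S_k\le2\Big)\ge\frac{p^2}{40\ell}.
\]
On this event, shift the increments cyclically so that the walk starts at a time when $S_i$ is largest. The shifted walk lies in $\cG$. There are $k$ cyclic shifts, and all have the same law.
\end{proof}

\begin{lemma}
\label{lem:block}
Let $k\ge1$, $\ell\ge2$, $0<\delta\le3/4$ and $R_1=\frac12\ln\frac1{1-\delta}$. There is a $Ck^3e^{8\ell}$-searchable codebook $\cC_0\subset\R^k$ with $|\cC_0|\le2e^{kR_1}$ such that at least a fraction
\[
\pi=\frac c{k^2\ell}\,16^{-2k\delta/\ell^2}
\]
of the unit sphere is within squared distance $1-\delta$ of $\cC_0$.
\end{lemma}

\begin{proof}
\emph{The trellis.} Put $n_i=\lceil iR_1/\ln2\rceil$. Then $n_i-n_{i-1}\in\{0,1\}$, and $2^{n_j-n_i}\le2e^{(j-i)R_1}$ for $i\le j$. Let $\kappa$ be the least integer with $2^\kappa\ge4k^2e^{8\ell+2}$. The state of a word $a\in\{0,1\}^{n_k}$ at time $i$ consists of its bits with indices in $(n_i-\kappa,n_i]$.

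Give each state at each time $1\le i\le k$ an independent $\mathcal N(0,\delta)$ label. Let $y^a\in\R^k$ list the labels of the states of $a$. Each state has at most two predecessors. So the Viterbi recursion computes the score of $\{y^a\}$ with at most $4k2^\kappa$ gates.

\emph{A change of measure.} Let $X\sim\mathcal N(0,I_k)$ be independent of the labels. Define
\[
\iota(x,y)=R_1+\frac{x^2}2-\frac{(x-y)^2}{2(1-\delta)},\qquad
S_i^a=\sum_{j\le i}\big(\iota(X_j,y_j^a)-R_1\big).
\]
Put $\lambda_a=e^{kR_1+S_k^a}$ and $\Sigma=\sum_a\lambda_a$. The function $e^{\iota(x,y)}$ is the ratio of the densities of $\mathcal N(y,1-\delta)$ and $\mathcal N(0,1)$ at $x$. For each $x$, its average over $y\sim\mathcal N(0,\delta)$ is $1$.

Let $\E_a$ denote expectation under the law tilted by $\lambda_a$. Under this law the labels keep their distribution, and $X=y^a+\sqrt{1-\delta}\,G$ with $G$ standard Gaussian and independent of the labels. The increments of $S^a$ are $(X_j^2-G_j^2)/2$, where $X_j$ and $G_j$ are standard Gaussians with correlation $\sqrt{1-\delta}$. So the increments are symmetric and have variance $\delta$.

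Let $\cG_a$ be the event of Lemma~\ref{lem:walk} for $S^a$. On $\cG_a$ we have $S_k^a\ge0$, which means $\|X-y^a\|^2\le(1-\delta)\|X\|^2$. Therefore
\begin{equation}
\label{eq:cover}
\Pr\Big(\min_a\|X-y^a\|^2\le(1-\delta)\|X\|^2\Big)\ \ge\ \E\sum_a\frac{\lambda_a\mathbf 1_{\cG_a}}\Sigma=\sum_a\E_a\frac{\mathbf 1_{\cG_a}}\Sigma .
\end{equation}

\emph{Counting detours.} For another word $a'$, the times at which its state differs from that of $a$ form maximal intervals $(i,j]$, which we call detours. At these times the labels of $a'$ are independent of $(X,y^a)$. Hence
\[
\E_a[\lambda_{a'}\mid X,y^a]=\lambda_a\prod_{\text{detours }(i,j]}e^{-(j-i)R_1+S_i^a-S_j^a}.
\]
The word $a'$ is determined by its detours together with, for each detour, the nonempty set of indices in $(n_i,n_j]$ at which it differs from $a$.

If $j=k$, there are at most $2e^{(j-i)R_1}$ such sets. If $j<k$, the states agree at time $j+1$, so the set lies in $(n_i,n_{j+1}-\kappa]$. There are then at most $4\cdot2^{-\kappa}e^{(j-i)R_1}$ such sets. At most one detour ends at $k$. Consequently, on $\cG_a$,
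\begin{align*}
\E_a[\Sigma\mid X,y^a]&\le\lambda_a\Big(1+2\sum_{0\le i<k}e^{S_i^a-S_k^a}\Big)\prod_{0\le i<j<k}\big(1+4\cdot2^{-\kappa}e^{S_i^a-S_j^a}\big)\\
&\le e^{kR_1+2}\cdot3k\cdot e .
\end{align*}
There are at least $e^{kR_1}$ words. By Jensen's inequality and Lemma~\ref{lem:walk}, the right side of \eqref{eq:cover} is at least $\pi$. Fix the labels and a radius $\|X\|=\rho>0$ for which the conditional probability on the left is at least $\pi$, and take $\cC_0=\{y^a/\rho\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\delta_1=\delta+1/d\le3/4$ and $\epsilon=1/(4d^2)$. Let $\ell=\min\{c_1\ln m,d\}$, where $c_1$ is a small absolute constant chosen at the end. If $m\ge d^{1/c_1}$, then $\ell\ge\ln d\ge2$. Split the coordinates into at most $1+d\delta_1/\ell^3$ blocks, each of length at most $\lceil\ell^3/\delta_1\rceil$.

\emph{The codebook and its error.} For a block of length $k$, take $\cC_0$ and $\pi$ from Lemma~\ref{lem:block} with parameter $\delta_1$. The unit sphere of $\R^k$ has an $\epsilon$-net with at most $(3/\epsilon)^k$ points. Take
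\[
J=\Big\lceil\frac{1+k\ln(3/\epsilon)}\pi\Big\rceil
\]
independent uniformly random orthogonal matrices $U_i$. By a union bound, with positive probability every net point is within $\sqrt{1-\delta_1}$ of $\bigcup_iU_i\cC_0$. Fix such matrices. Since $k,\ell\le d$,
\[
\ln J\le C(k\delta_1/\ell^2+\ln d)\le C\ell .
\]
The codebook of the block is the union of the sets $sU_i\cC_0$ over $i\le J$ and gains $s\in\epsilon\mathbb Z\cap[0,1]$. By rounding $\|z\|$ down to a gain, every $z\in\R^k$ with $\|z\|\le1$ is within $\sqrt{1-\delta_1}\,\|z\|+2\epsilon$ of this codebook. Let $\cC$ be the Cartesian product over the blocks. The distance from any unit vector to $\cC$ is at most
\[
\sqrt{1-\delta_1}+2\epsilon\sqrt d\ \le\ \sqrt{1-\delta_1}+\frac1{2d}\ \le\ \sqrt{1-\delta}.
\]

\emph{The number of bits.} Summing over the blocks,
\[
\log_2|\cC|\le R(\delta_1)+C\,\frac{d\delta_1}{\ell^2}+C\Big(1+\frac{d\delta_1}{\ell^3}\Big)\ln d .
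\]
We have $R(\delta_1)\le R(\delta)+3$, $d\delta_1=d\delta+1$ and $\ln d\le\ell$. So the right side is at most $R(\delta)+Cd\delta/\ell^2+C\ln d$. This is the claimed bound if $\ell=c_1\ln m$. If $\ell=d$, the middle term is $O(1)$.

\emph{The number of gates.} The score of $\cC$ is a sum over blocks of maxima over gains and rotations of trellis scores. It takes at most $d^Ce^{C\ell}\le e^{C_2\ell}$ gates, where $C_2$ is an absolute constant that does not depend on $c_1$. The choice $c_1=1/C_2$ makes $\cC$ $m$-searchable.
\end{proof}

\end{document}
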